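# Cube-root asymptotics for sparsity adaptive changepoint estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ESAC method of Moen, Glad and Tveten locates a change in the mean of a high-dimensional Gaussian sequence by maximizing a penalized sum of thresholded CUSUM statistics. Its known error bound exceeds the parametric rate by a factor that grows with the number of affected coordinates. We determine the true worst-case error up to constants, for all sparsities and all signal strengths covered by that bound. It contains a cube-root term, caused by a jump of height at most two in the summands of the score. In the regime governed by this term, we show that the rescaled error converges to the maximizer of a fractional Brownian motion with Hurst index $1/4$ and linear drift. Removing the jump costs nothing computationally and can reduce the error by a power of the dimension.

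## 1 Introduction

When many series are recorded together, a change often affects an unknown number of them. A common way to find it is to combine the CUSUM statistics of the series into one score. A large score signals a change, and the position of its peak is reported as the location. Scores are usually designed for the first task, and a feature that is harmless for testing may matter for the second.

We study this issue for the single changepoint estimator in ESAC (Moen et al., 2024), which is built on the minimax rate optimal test of Liu et al. (2021). Consider $n$ observations of $p$ series with unit noise variance, and a change of Euclidean norm $\varphi$ in $k$ of them. Moen et al. bound the error by a multiple of $h(k)/\varphi^2$, where $h(k)$ equals $k\wedge p^{1/2}$ up to logarithms. They observe that this is close to the lower bound $1/\varphi^2$ only for small $k$. We ask where between these two bounds the estimator actually lies.

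More is known for other estimators. The sparse projection method of Wang and Samworth (2018) comes within a factor $\log\log n$ of the rate $1/\varphi^2$ under a stronger signal condition. Kaul et al. (2021) obtain this rate and a Brownian limit law for a plug-in least squares estimator. Bai (2010) and Wang and Shao (2023) analyse quadratic criteria without thresholding. Pilliat et al. (2023) give error bounds of the same type as those for ESAC.

We make three contributions. First, we show that the worst-case error of ESAC has the exact order
$$
\varphi^{-2}\big\{1+(\kappa^2/E)^{1/3}\big\},
$$
where $E$ is the signal-to-noise ratio (SNR) of the change and $\kappa$ equals $(k+k^4/p)\wedge p$ up to logarithms. Second, we derive the limit distribution associated with the second term. It is driven by a fractional Brownian motion with Hurst index $1/4$, although the data are independent. Third, we show that the term disappears when the summands of the score are made continuous. For $k\le p^{1/3}$ the modified estimator attains the rate $1/\varphi^2$ under the same SNR condition.

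The closest work is that of Reale et al. (2027), who find the optimal error exponent for exact recovery of the changepoint and attain it with a soft-threshold scan. They remark that it is open whether maximizing scores such as that of ESAC also attains it. For ESAC our results give a negative answer. Their localization argument concerns convex Lipschitz scores, and the convexity inequality (12) below also appears in the proof of their Proposition 4.2. The ESAC score is neither convex nor continuous, and most of our work concerns its discontinuous part.

Several ingredients are classical. Discontinuous criteria lead to cube-root rates in other problems (Kim and Pollard, 1990), where smoothing can improve the rate (Horowitz, 1992). The Hurst index $1/4$ is familiar from one-dimensional particle systems (Harris, 1965; Dürr et al., 1985). A continuous summand of the form we use occurs in the SUBSET method of Tickle et al. (2021), with a different calibration.

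Section 2 states the model, and Section 3 contains the estimator and our results. Appendix A proves the theorems, using lemmas collected in Appendix B.

We write $q$ and $\bar\Phi$ for the standard normal density and upper tail probability, $[p]=\{1,\dots,p\}$, and $x_+=x\vee0$. The symbol $\Rightarrow$ denotes weak convergence, which for processes is with respect to uniform convergence on compact sets. The fractional Brownian motion $W_H$ is the continuous centred Gaussian process on $\mathbb R$ with $W_H(0)=0$ and $\mathbb E\{W_H(s)-W_H(s')\}^2=|s-s'|^{2H}$. Positive constants $c,C$ may change between lines and depend at most on the penalty constant $\lambda_0$ below. We write $x\asymp y$ if $cy\le x\le Cy$.

## 2 Problem description

We observe
$$
X_v=\mu+\theta\,1\{v>\eta\}+\varepsilon_v,\qquad v=1,\dots,n,\tag{1}
$$
where $\mu,\theta\in\mathbb R^p$, $0<\eta<n$, and the $\varepsilon_v$ are independent $\mathrm N_p(0,I)$ vectors. Any other known noise level can be removed by scaling. We assume throughout that $n\ge8$ and $p\ge\log^2n$.

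The change $\theta$ has Euclidean norm $\varphi$ and at most $k\in[p]$ non-zero entries. Put
$$
w=\eta(n-\eta)/n,\qquad m=-w^{1/2}\theta,\qquad E=\|m\|_2^2=w\varphi^2 .
$$
The quantity $E$ is within a factor two of the SNR $\varphi^2\min(\eta,n-\eta)$ used by Moen et al. (2024). The task is to estimate $\eta$ without knowing $\mu$, $\theta$ or $k$.

## 3 Method and results

### 3.1 The penalized score and its jump

Let $b=(p\log n)^{1/2}$, so that $\log n\le b<p$. For $t>0$ define
$$
\bar t=t\wedge b,\quad L(t)=\log(eb^2/\bar t^{\,2}),\quad r(t)=\bar tL(t)\vee\log n,\quad a(t)=2L(t)^{1/2}\,1\{t\le b\}.
$$
Let $\nu_a=\mathbb E(Z^2\mid |Z|\ge a)$ for $Z\sim\mathrm N(0,1)$, and let $\mathcal T$ consist of $p$ and the powers of two in $[1,b]$. We call the elements of $\mathcal T$ *levels*. The CUSUM vector at position $v$ is
$$
C^v=\Big\{\frac{v(n-v)}n\Big\}^{1/2}\Big(\frac1v\sum_{j\le v}X_j-\frac1{n-v}\sum_{j>v}X_j\Big).
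$$
The ESAC score is
$$
S^v(t)=\sum_{i=1}^pf_t(C^v_i)-\lambda_0r(t),\qquad f_t(x)=(x^2-\nu_{a(t)})\,1\{|x|\ge a(t)\}.\tag{2}
$$
Let $(\hat\eta,\hat t)$ maximize $S^v(t)$ over $0<v<n$ and $t\in\mathcal T$, with ties broken arbitrarily. Then $\hat\eta$ is the estimator of Moen et al. (2024, Section 3.2).

Put $\delta_t=\nu_{a(t)}-a(t)^2$. Since $\nu_a=1+aq(a)/\bar\Phi(a)$, the standard bounds on Mills' ratio give $1\le\delta_t\le2$. We have
$$
f_t(x)=\{x^2-a(t)^2\}_+-\delta_t\,1\{|x|\ge a(t)\}.\tag{3}
$$
The score is therefore a continuous function of the CUSUMs minus a multiple of the number of threshold exceedances.

The following heuristic explains why this count matters. Moving $v$ a distance $wu$ from $\eta$ lowers the expected score by about $Eu$ and perturbs each CUSUM by about $u^{1/2}$. If the absolute CUSUMs have total density $Q$ at the threshold, then about $Qu^{1/2}$ of them cross it, in either direction. The count thus fluctuates by about $Q^{1/2}u^{1/4}$. This outweighs the drift until $u$ reaches $(Q/E^2)^{2/3}$, which corresponds to $\varphi^{-2}(Q^2/E)^{1/3}$ observations.

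In all results below, $\lambda_0$ is any fixed number exceeding a universal constant, and we assume
$$
E\ge C_0\,r(k),\tag{4}
$$
where $C_0$ is sufficiently large and depends only on $\lambda_0$. In limit statements $n\to\infty$, and all model parameters may depend on $n$.

### 3.2 The exact error rate

Define
$$
\kappa=\bar k+p\Big\{\frac{\bar k}{bL(k)}\Big\}^4,\qquad R=\frac1{\varphi^2}\Big\{1+\Big(\frac{\kappa^2}E\Big)^{1/3}\Big\}.\tag{5}
$$
The first term of $\kappa$ accounts for affected coordinates near the selected threshold, and the second for unaffected ones.

**Theorem 3.1.** *Assume (4). For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$ and $\lambda_0$, such that*
$$
\mathbb P\big(|\hat\eta-\eta|>C_\epsilon R\big)\le\epsilon+1/n .
$$

If $\kappa^2/E$ is bounded, then $R$ has the order $\varphi^{-2}$ of the minimax lower bound (Wang and Samworth, 2018). The next theorem shows that $R$ is also sharp in the opposite case. Its condition $R\to\infty$ removes the effect of $\hat\eta$ being an integer.

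**Theorem 3.2.** *Consider any sequence of parameters $(n,p,k,\eta,\varphi)$ satisfying (4), $\kappa^2/E\to\infty$ and $R\to\infty$. There are changes $\theta$ with norm $\varphi$ and at most $k$ non-zero entries for which*
$$
\lim_{x\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P\big(|\hat\eta-\eta|>xR\big)=1 .
$$

Theorem 3.2 of Moen et al. (2024) gives an error of order $h(k)/\varphi^2$ when $E\ge Ch(k)$. Here $h(k)=r(k)$ for $k<b$, and $h(k)=[p\{\log n\vee\log\log(ep)\}]^{1/2}$ otherwise. Their bound has confidence $1-1/n$, whereas ours has a fixed confidence level. Condition (4) does not need the term $\log\log(ep)$. Moreover, Lemma B.1 gives $\varphi^2R\le Cr(k)/\log^{2/3}n$ in all cases, and Table 1 below shows that the gain is typically polynomial.

On the other hand, ESAC attains the parametric rate uniformly only when $E$ is at least of order $\kappa^2$. This means order $k^2$ for $k\le p^{1/3}$, and order $p^2$ when the sparsity is unrestricted.

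### 3.3 The limit distribution

Let $k_*=\bar k\vee\log n$, and let $t_*$ be the largest power of two not exceeding $1\vee k_*/\{4L(k_*)\}$. With $g_t(x)=\mathbb Ef_t(x+Z)$, define
$$
Q(t)=\sum_{i=1}^p\big\{q(a(t)-m_i)+q(a(t)+m_i)\big\},\qquad D(t)=\sum_{i=1}^pm_ig_t'(m_i),
$$
$$
\tau_t=\Big\{\frac{2\delta_t^2Q(t)}{\pi^{1/2}D(t)^2}\Big\}^{2/3}.\tag{6}
$$
Thus $Q(t)$ is the total density of the $|C^\eta_i|$ at the threshold, and $D(t)$ measures the slope of the expected score.

**Theorem 3.3.** *There is a universal $c_0>0$ such that the following holds. Assume (4) and $k\le c_0b$, and suppose that at least $k/2$ entries of $\theta$ satisfy $\theta_i^2\ge\varphi^2/(2k)$. If*
$$
Q(t_*)^2/E\to\infty\quad\text{and}\quad\varphi^{-2}\{Q(t_*)^2/E\}^{1/3}\to\infty,
$$
*then*
$$
\frac{\hat\eta-\eta}{2w\tau_{\hat t}}\ \Rightarrow\ \zeta=\mathop{\rm arg\,max}_{s\in\mathbb R}\{W_{1/4}(s)-|s|\}.
$$
*With probability tending to one, $\hat t\asymp t_*$ and $w\tau_{\hat t}\asymp\varphi^{-2}\{Q(t_*)^2/E\}^{1/3}$.*

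The phenomenon does not require a signal tuned to the threshold. Suppose that $k=p^\alpha$ coordinates change by the same amount, as in the main simulations of Moen et al. (2024). Let $\alpha<1/2$, $E=p^{\alpha+o(1)}$ and $\log n=p^{o(1)}$. The unaffected coordinates alone contribute $p^{4\alpha-1+o(1)}$ to $Q(t_*)$. The scale in Theorem 3.3 is then $\varphi^{-2}p^{(7\alpha-2)/3+o(1)}$, which is a polynomial loss as soon as $\alpha>2/7$.

### 3.4 A continuous score

Equation (3) suggests replacing the number of exceedances by its expectation under no change. Let $\tilde\eta$ be defined like $\hat\eta$, with the same thresholds and penalty, but with $f_t$ replaced by
$$
\tilde f_t(x)=\{x^2-a(t)^2\}_+-2\delta_t\bar\Phi(a(t)).\tag{7}
$$

**Theorem 3.4.** *(i) Assume (4). For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$ and $\lambda_0$, such that*
$$
\mathbb P\Big[|\tilde\eta-\eta|>\frac{C_\epsilon}{\varphi^2}\Big\{1+\frac{p(\bar k/b)^4}{E}\Big\}\Big]\le\epsilon+\frac1n .
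$$
*(ii) If $k\le b$, $\varphi\to0$ and $E/\{k\log p+\log n+k^4/(p\log^2n)\}\to\infty$, then*
$$
\varphi^2(\tilde\eta-\eta)\ \Rightarrow\ \mathop{\rm arg\,max}_{s\in\mathbb R}\{2W_{1/2}(s)-|s|\}.
$$

The limit in (ii) is that of the maximum likelihood estimator with $\mu$ and $\theta$ known. For $k\le p^{1/3}$ the SNR requirement reduces to $E/(k\log p+\log n)\to\infty$. Kaul et al. (2021) need $E$ to be at least of order $k^2\log^2(p\vee n)$, although they allow much more general noise. We do not claim that the rate in (i) is minimax for every $k$.

Table 1 compares the rates.

| Sparsity | Bound of Moen et al. | ESAC, exact | Continuous score, upper bound |
|---|---|---|---|
| $0\le\alpha\le1/3$ | $\alpha$ | $(2\alpha-\beta)_+/3$ | $0$ |
| $1/3\le\alpha\le1/2$ | $\alpha$ | $(8\alpha-2-\beta)_+/3$ | $(4\alpha-1-\beta)_+$ |
| $1/2\le\alpha\le1$ | $1/2$ | $(2-\beta)_+/3$ | $(1-\beta)_+$ |

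*Table 1. Exponent of $p$ in $\varphi^2$ times the worst-case rate, when $k=p^\alpha$, $E=p^{\beta+o(1)}$ satisfies (4), and $\log n=p^{o(1)}$.*

For an example, take $p=n^3$, $k=n$, $\eta=\lfloor n/2\rfloor$ and $\varphi=\log n$. By Theorem 3.4, $\tilde\eta=\eta$ with probability tending to one. By Theorem 3.2, there are changes for which ESAC misses $\eta$ by order $n^{1/3}/\log^{8/3}n$ observations. Here $E/\{k\log(p/k)\}\to\infty$, so Theorem 2.1 of Reale et al. (2027) gives the optimal miss probability $\exp\{-(1+o(1))\varphi^2/8\}$. The miss probability of ESAC tends to one, which answers their question.

Our results concern a single changepoint and the theoretical penalty in (2). They do not cover the empirically tuned defaults of the ESAC software, and we have not measured the size of the effect in finite samples.

## Appendices

### A Proofs of main results

The bounds depend on $k$ only through $\bar k$, so we assume that either $k\le b$ or $k=p$. Let $K\subseteq[p]$ have $k$ elements and contain the support of $\theta$. The constant $C_0\ge1$ is enlarged finitely many times below, and no other constant depends on it.

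We use the classical time change of the CUSUM process. Let $Z(u)$, $u\in\mathbb R$, have $p$ independent stationary Ornstein–Uhlenbeck coordinates with mean zero and covariance $e^{-|u-u'|}$. Put
$$
Y(u)=e^{-|u|}m+Z(u),\qquad u_v=\tfrac12\log\frac{v(n-\eta)}{(n-v)\eta}.
$$
The families $(C^v)$ and $(Y(u_v))$ are Gaussian with equal means and covariances, so we take $C^v=Y(u_v)$. As a function of $u$, the position $v$ has derivative $2v(n-v)/n$, which lies between $2we^{-2|u|}$ and $2we^{2|u|}$. Hence
$$
w(1-e^{-2|u_v|})\le|v-\eta|\le w(e^{2|u_v|}-1),\tag{8}
$$
and the grid $(u_v)$ has mesh $O(1/w)$ on $[-1,1]$. Write $\hat u=u_{\hat\eta}$, $\hat a=a(\hat t)$, $a_*=a(t_*)\ge2$ and $\omega=pa_*q(a_*)$.

Let $\psi_a(x)=(x^2-a^2)_+$. For $y\in\mathbb R^p$ put $H_a(y)=\sum_i\psi_a(y_i)$ and $N_a(y)=\#\{i:|y_i|\ge a\}$. Define
$$
F_t(u)=\sum_if_t(Y_i(u)),\qquad A_a(u)=H_a(m+Z(u))-H_a(m+Z(0)),
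$$
and let $B_a(u)$ be $N_a(Y(u))-N_a(Y(0))$ minus its expectation. A superscript $1$ restricts these sums to $K$, and a superscript $0$ restricts them to $K^c$.

For both scores (2) and (7), $F_t(u)$ equals $H_a(Y(u))-\delta N_a(Y(u))$ plus a constant. Here $a=a(t)$, and $\delta$ is $\delta_t$ or $0$, respectively. In both cases the summands lie between $\psi_a-2$ and $\psi_a$, and have mean zero at a standard normal argument.

**Proof of Theorem 3.1.** Let $\mathcal G$ and $c_1\ge1$ be as in Lemma B.2, and let $\lambda_0\ge2c_1$. Steps 1–3 apply to both scores.

*Step 1: large levels are not selected.* Let $k\le b$ and $t>t_*$, and put $x=\bar t/t_*$. Then $f_t-f_{t_*}\le8\log x+6$. On $\mathcal G$, for every $v$,
$$
S^v(t)-S^v(t_*)\le k(8\log x+6)+\tfrac32\lambda_0r(t_*)-\tfrac12\lambda_0r(t).
$$
By Lemma B.1(a), both $k$ and $r(t_*)$ are at most $8t_*L(t_*)$. Since $L(t_*)=L(t)+2\log x$ and $L(t)\ge1$, we also have $r(t)\ge t_*L(t_*)\,x/(1+2\log x)$. The difference is therefore negative when $x$ exceeds a universal constant $c_2\ge8$. So on $\mathcal G$ the maximizing level at every $v$ belongs to
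$$
\mathcal T_0=\{t\in\mathcal T:\bar t\le c_2t_*\}.
$$
If $k=p$ this is trivial, because $t_*\ge b/8$.

*Step 2: a basic inequality.* We show that on $\mathcal G$,
$$
E(e^{|\hat u|}-1)/50\le|A_{\hat a}(\hat u)|+\delta|B_{\hat a}(\hat u)|.\tag{9}
$$
If $k\le b$, take the level $t\in(k/2,k]$. It satisfies $k\{a(t)^2+2\}+r(t)\le Cr(k)$, and we use $f_t(x)\ge x^2-a(t)^2-2$ on $K$. If $k=p$, take $t=p$, for which $f_t(x)=x^2-1$. In either case,
$$
S^\eta(t)\ge E+2\langle m,Z(0)\rangle-Cr(k)\ge0.995E\tag{10}
$$
on $\mathcal G$, by (4). Consequently $F_{\hat t}(\hat u)\ge0.995E+\lambda_0r(\hat t)$.

Abbreviate $Y=Y(\hat u)$, $Z=Z(\hat u)$ and $a=\hat a$. We have $N_a(Y)-N_a(Z)\ge-2c_1\bar k$. This is immediate if $k\le b$. If $k=p$, it follows from Lemma B.2 and the inequality $\mathbb EN_a(Y(u))\ge\mathbb EN_a(Z(u))$, valid for all fixed $a$ and $u$. Hence
$$
H_a(Y)-H_a(Z)\ge0.995E+(\lambda_0-c_1)r(\hat t)-4c_1\bar k\ge0.99E.\tag{11}
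$$
Since $Y=e^{-|\hat u|}(m+Z)+(1-e^{-|\hat u|})Z$, convexity gives
$$
H_a(Y)\le H_a(m+Z)-(e^{|\hat u|}-1)\{H_a(Y)-H_a(Z)\}.\tag{12}
$$

For fixed $a$, let $P_a(x)=\bar\Phi(a-x)+\bar\Phi(a+x)$. Since $\sup|q'|=q(1)$, we have $P_a'(x)=q(a-x)-q(a+x)\le2q(1)x$ for $x\ge0$. Therefore
$$
\delta\,\mathbb E\{N_a(Y(0))-N_a(Y(u))\}\le2q(1)(1-e^{-2|u|})E\le0.97E|u|.
$$
Combining this with (11) and (12) yields
$$
0\le F_{\hat t}(\hat u)-F_{\hat t}(0)\le A_{\hat a}(\hat u)-\delta B_{\hat a}(\hat u)-0.99E(e^{|\hat u|}-1)+0.97E|\hat u|,
$$
which implies (9).

*Step 3: the continuous part and the unaffected coordinates.* For $t\le b$ we have $q(a(t))\asymp(t/b)^4$. The level $p$ belongs to $\mathcal T_0$ only if $t_*\asymp b$. Summing over dyadic levels gives
$$
\sum_{t\in\mathcal T_0}pq(a(t))\le Cpq(a_*),\qquad\sum_{t\in\mathcal T_0}p\{1+a(t)\}q(a(t))\le C\omega .
$$
Apply Lemma B.3(a) to $A^0$ and sum over levels. Apply Lemma B.3(b) with $\bar a=\infty$ to $A^1$, using $\psi_a(x)=x^2-x^2\wedge a^2$, and for $U>1$ also stationarity and the triangle inequality. Since $k\le C(E+\omega)$, for all $U>0$ we obtain
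$$
\mathbb E\max_{t\in\mathcal T_0}\sup_{|u|\le U}A_{a(t)}(u)^2\le C(E+\omega)(U+U^2).\tag{13}
$$

At the level $p$ the process $B$ vanishes. At any other level, Lemma B.4 shows that Lemma B.5 applies to $B^0_a$ on $[-U,U]$ with $\rho=Cpq(a)(1+aU^{1/2})$. Thus
$$
\mathbb E\max_{t\in\mathcal T_0}\sup_{|u|\le U}B^0_{a(t)}(u)^2\le C\{pq(a_*)U^{1/2}+\omega U\}.\tag{14}
$$

Finally, let $\Xi=\max_{t\in\mathcal T_0}\sup_{|u|\le1}|F^0_t(u)|$. We have $F^0_t(u)=F_t^0(0)+A^0_a(u)-\delta B^0_a(u)$, and $\mathbb EF_t^0(0)^2\le Cpq(a)$ by the moment bound in the proof of Lemma B.2. The preceding bounds and Lemma B.1(c) give
$$
\mathbb E\,\Xi^2\le C\omega\le C(1+k^2/\log n).\tag{15}
$$

*Step 4: exceedances among the affected coordinates.* Put $u_0=a_*^{-2}\le1/4$. On $\mathcal G$, Lemma B.1(b) and (4) give
$$
|B^1_a(u_v)|\le2c_1\bar k<Eu_0/250\quad\text{for all }a\text{ and }v.\tag{16}
$$
This will suffice for $|u|>u_0$. For $|u|\le u_0$, a plain union bound over levels would lose a logarithm. We avoid this by showing that a high threshold is selected only if few coordinates come near it.

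Suppose that $\hat t=2^{-j}t_*$ with $j\ge1$, and that $|\hat u|\le1$. Then $\hat a^2=a_*^2+8j\log2$. From $S^{\hat\eta}(\hat t)\ge S^{\hat\eta}(t_*)$ and Lemma B.1(a),
$$
\sum_{i\in K}\big\{Y_i(\hat u)^2\wedge\hat a^2-a_*^2\big\}_+\le(\lambda_0+2)k+2\Xi.\tag{17}
$$
Let $k'=k+\log^{1/2}n$ and $M\ge1$. By (15), the right side is at most $Mk'/2$ except with probability $C/M$. Define
$$
\Omega_{ij}=\{Y_i(u)^2\ge a_*^2+j/2\text{ for all }|u|\le u_0\},\qquad\Pi_j=\sum_{i\in K}\mathbb P(\Omega_{ij}).
$$
Outside the exceptional event, selection of $2^{-j}t_*$ with $|\hat u|\le u_0$ implies that at most $Mk'/j$ of the independent events $\Omega_{ij}$, $i\in K$, occur.

Call the level $2^{-j}t_*$ *crowded* if $\Pi_j>2Mk'/j$. For a crowded level, Chebyshev's inequality bounds the probability of so few occurrences by $4/\Pi_j\le2j/(Mk')$. These bounds sum to at most $C/M$, because $j\le\log_2t_*\le2\log_2k'$. Hence
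$$
\mathbb P(|\hat u|\le u_0\text{ and }\hat t\text{ is crowded})\le C/M.\tag{18}
$$

Now let $2^{-j}t_*$ be a level that is not crowded, with threshold $a$, and put $d_i=a-|m_i|$. The process $Y_i(u)-e^{-|u|}Y_i(0)$ is independent of $Y_i(0)$. It stays within $[-1/e,1/e]$ for $|u|\le1$ with a universal positive probability. If it does so and $|Y_i(0)|\ge a+1$, then for $|u|\le u_0$,
$$
Y_i(u)^2\ge e^{-2u_0}a^2\ge a_*^2-2+4j\log2\ge a_*^2+j/2 .
$$
Thus $\mathbb P(\Omega_{ij})\ge c\bar\Phi(d_i+1)$. For all real $d$ we have $q((d-1)_+)\le C\bar\Phi(d+1)^{9/10}$. Hölder's inequality gives
$$
\sum_{i\in K}q((d_i-1)_+)\le Ck^{1/10}\Pi_j^{9/10}\le CMk'j^{-9/10}.
$$
Also $au_0^{1/2}\le Cj^{1/2}$. By Lemma B.4, we may apply Lemma B.5 to $B^1_a$ within $[-u_0,u_0]$, with $\rho=CMk'j^{-2/5}$. For the boundedly many levels $t\ge t_*$ in $\mathcal T_0$ we may take $\rho=Ck$. Since $\sum_jj^{-6/5}<\infty$, for $y\ge4$ we obtain
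$$
\mathbb P\Big(\max_{t\in\mathcal T_0\text{ not crowded}}\ \sup_{|u|\le U\wedge u_0}|B^1_{a(t)}(u)|\ge y\Big)\le C\Big(\frac{Mk'U^{1/2}}{y^2}\Big)^3.\tag{19}
$$

*Step 5: summation over distances.* Let $U_0=x\{1/E+(\kappa/E^2)^{2/3}\}$ with $x\ge1000$, and let $U=2^lU_0$ with $l\ge1$. Suppose that $\mathcal G$ holds and $U/2<|\hat u|\le U$. By (9), one of $|A|$, $|B^0|$ and $|B^1|$, evaluated at $(\hat a,\hat u)$, is at least
$$
E(e^{|\hat u|}-1)/250\ge E(e^{U/2}-1)/250\ge4.
$$
By (16), this can be $|B^1|$ only if $|\hat u|\le u_0$. We use (13), (14), (18), (19) and $(e^{U/2}-1)^2\ge c(U^2+U^3)$, and sum over $l$. This gives
$$
\mathbb P(\mathcal G,\ |\hat u|>U_0)\le\frac CM+C\Big\{\frac{E+\omega}{E^2U_0}+\frac{\kappa}{E^2U_0^{3/2}}+\Big(\frac{Mk'}{E^2U_0^{3/2}}\Big)^3\Big\}.\tag{20}
$$
By Lemma B.1(c) and (d),
$$
\frac\omega{E^2}=\Big\{\frac{a_*^3pq(a_*)}{E^2}\Big\}^{1/3}\Big\{\frac{pq(a_*)}{E^2}\Big\}^{2/3}\le C\Big(\frac\kappa{E^2}\Big)^{2/3}.
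$$
Moreover, $k'\le C\kappa+E^{1/2}$. The right side of (20) is therefore at most $C/M+CM^3/x$. This is below $\epsilon$ if first $M$ and then $x$ are chosen large. Lemma B.1(d) also gives $U_0\le Cx$. By (8), $|\hat u|\le U_0$ then implies $|\hat\eta-\eta|\le C_\epsilon R$. ∎

We prove Theorem 3.3 next, since Theorem 3.2 follows from it.

**Proof of Theorem 3.3.** Take $c_0=1/(2c_2)$, and write $Q_*=Q(t_*)$ and $\tau=(Q_*/E^2)^{2/3}$.

*Step 1: the selected level.* We have $Q_*\le k+2pq(a_*)\le C\kappa\le Ck^4$, so $k\to\infty$. Lemma B.1(b)–(d) gives $a_*^2/E\to0$ and $a_*^3\kappa/E^2\to0$. Hence (20) shows that $\hat u=o_P(u_0)$. We also have
$$
a_*^2\tau\to0,\qquad E\tau\to\infty,\qquad Q_*\tau^{1/2}=(E\tau)^2.\tag{21}
$$

At least $k/2$ coordinates have $m_i^2\ge E/(2k)\ge C_0a_*^2/48$. For large $C_0$, each of them satisfies $\inf_{|u|\le1}Y_i(u)^2\ge a_*^2+5(\lambda_0+4)$ with probability at least $3/4$. With probability tending to one, at least $k/4$ of them do so, and $\Xi\le k$ by (15). Then (17) forces $8j\log2\le4(\lambda_0+4)$.

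It follows that, with probability tending to one, $\hat t$ lies in a deterministic set $\mathcal T_1\subseteq\mathcal T_0$ of boundedly many levels $t\asymp t_*$. For large $n$ this set excludes $p$, since $t_*\le k\vee\log n\le c_0b$. Enlarging $C_0$, we may assume that $E\ge9ka(t)^2$ on $\mathcal T_1$. We have $g_t'(x)=\mathbb E\psi_a'(x+Z_1(0))-\delta_tP_a'(x)$, so $|g_t'(x)-2x|\le2a+1$. Consequently
$$
|D(t)-2E|\le3a(t)(kE)^{1/2}\le E\qquad(t\in\mathcal T_1).
$$

*Step 2: tightness.* Fix $t\in\mathcal T_1$ and $a=a(t)$. Let $Q_i$ be the $i$th summand of $Q(t)$. Call $i$ *near* if $|m_i|\le4a$, and *far* otherwise.

For near $i$, the density of $|Y_i(u)|$ at $x>0$ is of order $Q_i$ whenever $|u|\le u_0$ and $|x-a|\le C/a$. For far $i$, the supremum in Lemma B.4 is at most $q(a)$ on $[-u_0,u_0]$. There are at most $k=o(p)$ far coordinates, while $Q(t)\ge2(p-k)q(a)$, so their contribution is negligible. Thresholds in $\mathcal T_1$ differ by $O(1/a)$. Therefore $Q(t)\asymp Q_*$ and $\tau_t\asymp\tau$, and Lemma B.5 applies to $B_a$ within $[-u_0,u_0]$ with $\rho=CQ_*$.

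Since $\omega\le Ca_*Q_*$, (21) gives
$$
(E+\omega)/(E^2\tau)\le1/(E\tau)+Ca_*\tau^{1/2}\to0.\tag{22}
$$
Repeat the summation leading to (20), using (9), (13) and the second moment bound of Lemma B.5. For $x\ge1$ this yields
$$
\mathbb P(\mathcal G,\ \hat t\in\mathcal T_1,\ x\tau<|\hat u|\le u_0)\le o(1)+Cx^{-3/2}.
$$
Hence $\hat u=O_P(\tau)$.

*Step 3: the score at a fixed level.* For $t\in\mathcal T_1$ we show that
$$
\Lambda_t(s):=\frac{F_t(s\tau_t)-F_t(0)}{D(t)\tau_t}\ \Rightarrow\ W_{1/4}(s)-|s|.\tag{23}
$$
We start from the identity
$$
F_t(u)-F_t(0)=A_a(u)-\delta_tB_a(u)-\int_0^{|u|}e^{-z}\sum_{i\in K}m_i\big\{\psi_a'(e^{-z}m_i+Z_i(u))-\delta_tP_a'(e^{-z}m_i)\big\}\,dz.
$$
Fix $M$. All suprema in this step are over $0\le z\le M\tau$ and $|u|\le M\tau$. By (13) and (22), $\sup|A_a|=o_P(E\tau)$.

We claim that the integrand equals $D(t)+o_P(E)$ uniformly. Write $\psi_a'(y)=2y-2a\chi(y)$, where $\chi(y)=(y/a)1\{|y|<a\}$. The linear part contributes $2E+o_P(E)$. Next,
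$$
e^{-z}m_i+Z_i(u)=e^{-z}Y_i(0)+\{Z_i(u)-e^{-z}Z_i(0)\}.
$$
The supremum of the term in braces tends to zero in probability, $a\tau\to0$, and the density of $Y_i(0)$ is bounded. Separating the event that $|Y_i(0)|$ is within a small fixed distance of $a$, we obtain
$$
\max_i\ \mathbb E\sup\big|\chi(e^{-z}m_i+Z_i(u))-\chi(Y_i(0))\big|\to0 .
$$
Also $|P_a'(e^{-z}m_i)-P_a'(m_i)|\le Caz$, since $|xP_a''(x)|\le Ca$. Because $a\sum_i|m_i|\le E$, setting $z=u=0$ in these two terms costs $o_P(E)$. Finally, $a\sum_im_i\chi(Y_i(0))$ has variance at most $a^2E=o(E^2)$. This proves the claim.

It remains to treat $B_a$. Let $u=s\tau_t$ and $u'=s'\tau_t$ for fixed $s\ne s'$, and let $i$ be near. The variables
$$
G=\{Y_i(u)+Y_i(u')\}/2,\qquad V=Y_i(u')-Y_i(u)
$$
are independent. The variable $V$ has mean $O(a\tau)=o(\tau^{1/2})$ and variance $(2+o(1))|u-u'|$. The density of $G$ at $\pm a+y$ is $q(\pm a-m_i)\exp\{O(a|y|+y^2+a^2\tau)\}$. By (21) and dominated convergence, the probability that $\pm a$ lies between $Y_i(u)$ and $Y_i(u')$ is
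$$
\mathbb P(|G\mp a|<|V|/2)=(1+o(1))\,q(\pm a-m_i)\,2(|u-u'|/\pi)^{1/2},
$$
uniformly over near $i$.

Crossing both $a$ and $-a$ requires $|V|\ge2a$, which has probability $o(q(a)\tau^{1/2})$. By Lemma B.4, the crossing probabilities of the far coordinates sum to $o(Q_*\tau^{1/2})$. Each crossing probability is $O(\tau^{1/2})$, so the squared means of the summands are negligible. Hence
$$
\operatorname{Var}\{B_a(u)-B_a(u')\}=(1+o(1))\,2Q(t)(|u-u'|/\pi)^{1/2}.
$$
By (6), the covariances of $\delta_tB_a(s\tau_t)/\{D(t)\tau_t\}$ converge to those of $W_{1/4}$. The summands of $B_a$ are independent and bounded, and $E\tau\to\infty$. Lindeberg's theorem thus gives convergence of the finite-dimensional distributions.

For equicontinuity, divide $[-M\tau,M\tau]$ into $O(1/\gamma)$ intervals of length at most $\gamma\tau$. By Lemma B.5 and (21), for large $n$ the oscillation of $B_a$ on some interval exceeds $\epsilon E\tau$ with probability $O(\gamma^{-1}\gamma^{3/2}\epsilon^{-6})$. This tends to zero with $\gamma$, which proves (23).

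*Step 4: the choice of level.* For distinct $t,t'\in\mathcal T_1$, let $T_{tt'}=S^\eta(t)-S^\eta(t')$, and let $\sigma_{tt'}^2$ be its variance. The function $f_t-f_{t'}$ is bounded by $C$ and jumps by at least one at $a=a(t)$. For small $c$, it is $Ca$-Lipschitz on each of $[a-c/a,a)$ and $[a,a+c/a]$. Reducing $c$, its values on the two intervals differ by at least $1/2$. For near $i$, each interval contains $|Y_i(0)|$ with probability of order $Q_i/a$. Therefore
$$
\sigma_{tt'}^2\ge cQ_*/a_*,\qquad\text{and so}\qquad\sigma_{tt'}/(E\tau)\to\infty
$$
by (21). For every $t''\in\mathcal T_1$ and fixed $s$, boundedness of $f_t-f_{t'}$ gives
$$
\operatorname{Cov}\{T_{tt'},B_{a(t'')}(s\tau_{t''})\}=O(Q_*\tau^{1/2})=o(\sigma_{tt'}E\tau).
$$

Pass to a subsequence along which $\mathcal T_1/t_*$ is a fixed set, all normalized covariances converge, and each $\mathbb ET_{tt'}/\sigma_{tt'}$ converges in $[-\infty,\infty]$. By Lindeberg's theorem, the standardized $T_{tt'}$ converge jointly with the processes $\Lambda_t$. Their limit is a Gaussian vector with standard normal marginals, independent of the limits of the $\Lambda_t$.

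In particular, $|T_{tt'}|/(E\tau)\to\infty$ in probability, while $F_t(\hat u)-F_t(0)=O_P(E\tau)$ for every $t\in\mathcal T_1$. With probability tending to one, $\hat t$ therefore maximizes $S^\eta(t)$ over $\mathcal T_1$, and so is determined by the signs of the $T_{tt'}$. Thus $\hat t/t_*$ is asymptotically independent of the $\Lambda_t$, and $\Lambda_{\hat t}\Rightarrow W_{1/4}(s)-|s|$. This limit does not depend on the subsequence.

The limit process tends to $-\infty$ as $|s|\to\infty$. Its maximizer is almost surely unique, because it is a continuous Gaussian process whose increments have positive variance (Kim and Pollard, 1990, Lemma 2.6). The tight sequence $\hat u/\tau_{\hat t}$ maximizes $\Lambda_{\hat t}$ over a grid whose mesh on compact sets is $O\{1/(w\tau)\}=o(1)$. The argmax continuous mapping theorem gives $\hat u/\tau_{\hat t}\Rightarrow\zeta$. By (8), $\hat\eta-\eta=(2+o_P(1))w\hat u$, which completes the proof. ∎

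**Proof of Theorem 3.2.** Replace $k$ by $k\wedge\lfloor c_0b\rfloor$. This changes $\kappa$ by at most a constant factor. It does not increase $r(k)$, since $xL(x)$ is concave on $(0,b]$, equals $b$ at $x=b$, and is at most $b$ for $x\le b/4$. Note that $\kappa\to\infty$ forces $k\to\infty$.

Give $\lfloor k/2\rfloor$ entries of $m$ the value $a_*$. Give $\lceil k/2\rceil$ further entries a common value such that $\|m\|_2^2=E$. Since $ka_*^2\le E$ by Lemma B.1(b), the square of this value is at least $E/(2k)$. By Lemma B.1(c),
$$
Q(t_*)\ge\lfloor k/2\rfloor q(0)+2(p-k)q(a_*)\ge c\kappa .
$$
Theorem 3.3 therefore applies, with $w\tau_{\hat t}\asymp R$. By the law of the iterated logarithm, $W_{1/4}(s)-|s|$ almost surely takes positive values. Hence $\mathbb P(\zeta=0)=0$, and the result follows. ∎

**Proof of Theorem 3.4.** Let $\tilde u=u_{\tilde\eta}$. Inequality (9) holds with $\delta=0$, so only (13) is needed in the summation over distances. It gives
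$$
\mathbb P(\mathcal G,\ |\tilde u|>U_0)\le C(E+\omega)/(E^2U_0).
$$
Take $U_0=x(E+\omega)/E^2$ with $x$ large. Since $U_0\le Cx$, part (i) follows from (8) and Lemma B.1(c).

Under the assumptions of (ii), condition (4) holds eventually and $\omega=o(E)$. Hence $\tilde u=O_P(1/E)$. Put $\bar a=a(1)$, so that $k\bar a^2\le Ck\log p=o(E)$. For $t\in\mathcal T_0$ and $a=a(t)$,
$$
F_t(u)-F_t(0)=\sum_{i\in K}\{Y_i(u)^2-Y_i(0)^2\}-\sum_{i\in K}\{Y_i(u)^2\wedge a^2-Y_i(0)^2\wedge a^2\}+A^0_a(u).
$$
The following bounds are uniform over $t\in\mathcal T_0$ and $|u|\le M/E$, for fixed $M$. The last term is $O_P\{(\omega/E)^{1/2}\}$ by Lemma B.3(a). In the middle term, replacing $Y_i(u)$ by $m_i+Z_i(u)$ costs at most $2\bar a|u|(kE)^{1/2}=o(1)$. Lemma B.3(b) bounds what remains by $O_P\{(k\bar a^2/E)^{1/2}\}$. The first term equals
$$
(e^{-2|u|}-1)E+2\langle m,e^{-|u|}Z(u)-Z(0)\rangle+O_P\{(k/E)^{1/2}\}.
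$$
The process $E^{-1/2}\langle m,Z(u)\rangle$ has the law of $Z_1(u)$. At $u=s/(2E)$, the last display therefore converges to $2W_{1/2}(s)-|s|$.

The first term does not depend on $t$, so the increments of the score maximized over $\mathcal T_0$ have the same limit. The grid in $s$ has mesh $O(\varphi^2)=o(1)$. The argmax theorem and (8) give (ii). ∎

### B Auxiliary lemmas

**Lemma B.1.** *The following hold.*

*(a) $k_*\le8t_*L(t_*)$, and $r(t_*)-r(t)\le k$ for every level $t<t_*$.*

*(b) $\bar ka_*^2\le24r(k)$.*

*(c) $\kappa\asymp\bar k+pq(a_*)$, and $\omega\le C\{1+p(\bar k/b)^4\}\le C(1+k^2/\log n)$.*

*(d) Both $a_*^3pq(a_*)$ and $\kappa$ are at most $Cr(k)^2/\log n$.*

*Proof.* Let $\ell=L(k_*)\ge1$. We have $k_*/(8\ell)\le t_*\le k_*\le r(k)$, so
$$
\ell\le L(t_*)\le\ell+2\log(8\ell)\le6\ell\le6L(k).
$$
This gives (b) and the first part of (a). If $t_*>1$, then $t_*\le k_*/(4\ell)$. Since $xL(x)$ increases on $(0,b/4]$,
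$$
t_*L(t_*)\le k_*\{\ell+2\log(4\ell)\}/(4\ell)\le k_*.
$$
Thus $r(t_*)\le k+\log n\le k+r(t)$, which completes (a).

For (c), use $q(a_*)\asymp(t_*/b)^4$, $t_*\asymp1\vee k_*/\ell$ and $a_*\asymp\ell^{1/2}$. The cases $k<\log n$ and $t_*=1$ contribute only bounded terms, since $p(\log n/b)^4\le1$ and $pa(1)/b^4\le C$. Part (d) follows from $pq(a_*)\le e^{-a_*^2/4}t_*^2/\log n$ and $\bar k\le r(k)^2/\log n$. ∎

**Lemma B.2.** *For either score, there are a universal $c_1\ge1$ and an event $\mathcal G$ of probability at least $1-1/n$ on which $|\langle m,Z(0)\rangle|\le(6E\log n)^{1/2}$ and, for all $0<v<n$:*

*(a) $|\sum_{i\in I}f_t(Z_i(u_v))|\le c_1r(t)$ for all $t\in\mathcal T$ and $I\in\{[p],K^c\}$;*

*(b) for all $a\ge0$, both $N_a(Y(u_v))$ and $N_a(Z(u_v))$ are within $c_1b$ of their expectations.*

*Proof.* The bound on $\langle m,Z(0)\rangle$ fails with probability at most $2n^{-3}$.

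Let $Z$ be standard normal. Given $|Z|\ge a$, the variable $Z^2-a^2$ has density proportional to $(y+a^2)^{-1/2}e^{-y/2}$. It is thus stochastically smaller than an exponential variable with mean two. Hence $\mathbb E|f_t(Z)|^j\le j!\,C^je^{-a(t)^2/2}$ for $j\ge2$. By Bernstein's inequality, each sum in (a) is at most $C\{(pe^{-a(t)^2/2}x)^{1/2}+x\}$ in absolute value, except with probability $2e^{-x}$.

Take $x=4\log n+L(t)\le Cr(t)$. For $t\le b$ we have $pe^{-a(t)^2/2}x\le t^2e^{-L(t)}x/\log n\le Ct^2$, and for $t=p$ we have $px\le Cb^2$. So the bound is at most $Cr(t)$. Since $\sum_te^{-L(t)}\le1$, part (a) fails with probability at most $4n^{-3}$.

For (b), symmetrization and Doob's inequality bound the expected supremum over $a$ of each deviation by $4p^{1/2}$. By the bounded differences inequality, the supremum exceeds its mean by $(2p\log n)^{1/2}$ with probability at most $n^{-4}$. The total failure probability is at most $8n^{-3}\le1/n$. All constants in this proof are universal. ∎

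**Lemma B.3.** *(a) For all $a\ge0$ and $U>0$,*
$$
\mathbb E\sup_{|u|\le U}A^0_a(u)^2\le Cp(1+a)q(a)U.
$$
*(b) For any $m$, any $0<\bar a\le\infty$ and $U\le1$,*
$$
\mathbb E\sup_{a\le\bar a,\ |u|\le U}\Big[\sum_{i\in K}\big\{(m_i+Z_i(u))^2\wedge a^2-(m_i+Z_i(0))^2\wedge a^2\big\}\Big]^2\le CU\sum_{i\in K}\{(1+m_i^2)\wedge\bar a^2\}.
$$

*Proof.* By reversibility it suffices to consider $0\le u\le U$.

(a) We use the decomposition of Lyons and Zheng (1988). Let $G$ be smooth with polynomially bounded derivatives. Apply Itô's formula to $Z(u)$ and to $Z(U-u)$, and subtract. The drift terms cancel, leaving
$$
2\{G(Z(u))-G(Z(0))\}=M_u-(M'_U-M'_{U-u}),
$$
where $M$ and $M'$ are martingales with $\mathbb EM_U^2=\mathbb E(M'_U)^2=2U\,\mathbb E\|\nabla G(Z(0))\|_2^2$. Doob's inequality bounds the expected squared supremum by $CU\,\mathbb E\|\nabla G(Z(0))\|_2^2$. By mollification this extends to $G(y)=\sum_{i\notin K}\psi_a(y_i)$. Finally, $\mathbb E\psi_a'(Z_1(0))^2\le C(1+a)q(a)$.

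(b) Let $G_i(u)=(m_i+Z_i(u))^2\wedge\bar a^2$, and let $\Gamma_i$ be the smallest number such that $|G_i(u)-G_i(u')|\le\Gamma_i(|u-u'|/U)^{1/4}$ on $[0,U]$. The increments of $G_i$ have $L^8$ norm at most $C\{(1+|m_i|)\wedge\bar a\}|u-u'|^{1/2}$. Kolmogorov's continuity theorem gives $\mathbb E\Gamma_i^2\le CU\{(1+m_i^2)\wedge\bar a^2\}$.

The summands $\xi_i(a,u)=G_i(u)\wedge a^2-G_i(0)\wedge a^2$ are independent and centred, and they satisfy the same Hölder bound in $u$. For fixed $u$, each is continuous and monotone in $a$, with total variation at most $\Gamma_i$. Hence
$$
\|\xi(a,u)-\xi(a',u)\|_2^2\le\sum_i\Gamma_i|\xi_i(a,u)-\xi_i(a',u)|,
$$
and the right side is an additive function of the interval $[a,a']$ with total mass at most $\|\Gamma\|_2^2$. For $\epsilon\le1$, the set of vectors $\xi(a,u)$ can therefore be covered by $C\epsilon^{-6}$ balls of radius $\epsilon\|\Gamma\|_2$. Symmetrization, followed by Dudley's entropy bound conditionally on the paths, bounds the expected squared supremum by $C\,\mathbb E\|\Gamma\|_2^2$. ∎

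**Lemma B.4.** *Let $a\ge2$, and let $J$ be a closed interval of length $h$. Then*
$$
\mathbb P(|Y_i(u)|=a\text{ for some }u\in J)\le C(h^{1/2}+ah)\sup_{u\in J,\ |x-a|\le1/a}q(x-e^{-|u|}|m_i|).
$$

*Proof.* Splitting $J$ at zero and using symmetry, we may assume that $J\subset[0,\infty)$. On this half-line $Y_i$ is an Ornstein–Uhlenbeck Markov process. Suppose first that $h\le a^{-2}$. If the process starts from $a$, then after any time at most $h$ it is Gaussian with mean in $[a-h^{1/2},a]$ and variance at most $2h$. It is then within $h^{1/2}$ of $a$ with probability at least $c$. The same holds for $-a$.

Let $u'$ be the right endpoint of $J$. By the strong Markov property, the hitting probability is at most $C\,\mathbb P\big(\big||Y_i(u')|-a\big|\le h^{1/2}\big)$, which gives the claim. If $h>a^{-2}$, divide $J$ into $\lceil a^2h\rceil$ equal pieces and add the bounds. ∎

**Lemma B.5.** *Let $\xi_1,\xi_2,\dots$ be finitely many independent $\{0,1\}$-valued processes on an interval of length $U$. Suppose that, for every subinterval $J$,*
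$$
\sum_i\mathbb P(\xi_i\text{ is not constant on }J)\le\rho|J|^{1/2}.
$$
*Let $O$ be the oscillation of $\sum_i(\xi_i-\mathbb E\xi_i)$ over the whole interval, and put $\beta=\rho U^{1/2}$. Then $\mathbb EO^2\le C\beta$, and $\mathbb P(O\ge y)\le C\beta^3/y^6$ for $y\ge4$.*

*Proof.* Let $T_J$ count the processes that are not constant on $J$. The oscillation over $J$ is at most $T_J+\mathbb ET_J$.

If $\beta\le1$, take $J$ to be the whole interval. Then $\mathbb ET_J^2\le2\beta$, and $\mathbb P(T_J\ge l)\le\beta^l/l!$ for $l=\lceil y-1\rceil\ge3$. Both claims follow.

If $\beta>1$, let $g$ be the least integer with $\beta2^{-g/2}\le1$. Consider a dyadic subinterval $J$ of generation $j\le g$. By Rosenthal's inequality, the increment of the centred sum over $J$ has sixth moment at most $C(\beta2^{-j/2})^3$. For $j=g$ the same bound holds for $T_J+\mathbb ET_J$. The maximum over the $2^j$ intervals of generation $j$ thus has $L^6$ norm at most $C\beta^{1/2}2^{j/6-j/4}$. Chaining and summing over $j$ gives $\mathbb EO^6\le C\beta^3$, which implies both claims. ∎
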